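\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arccoth}{arccoth}
\begin{document}

\title{\bfseries On the Capacity of Channels with Gaussian Time-Frequency Masks and the Degrees of Freedom in Hardy's Uncertainty Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the number of degrees of freedom of signals on the real line that are bounded by $e^{-t^2/(2\alpha^2)}$ in time and by $e^{-\omega^2/(2\beta^2)}$ in frequency, for every fixed $\alpha\beta>1$. As the accuracy $\epsilon$ tends to zero, this number is asymptotic to $\kappa\ln(1/\epsilon)$, where $\pi\kappa$ is the condenser capacity of a lens-shaped set of chirped Gaussians. For the corresponding weighted energy a Szeg\H{o} theorem is proved: the $k$th eigenvalue of the operator $e^{t^2/\alpha^2}+e^{\omega^2/\beta^2}$, divided by $e^{(2k+1)/\kappa}$, tends to one. The theorem extends to finitely many Gaussian masks in fractional Fourier domains, provided that they bound a polygon containing a centered ellipse of area greater than $\pi$. It gives asymptotic formulas for the capacity of the associated Gaussian channel at high signal-to-noise ratio and for the rate distortion function of a related source at small distortion. For every fixed channel of this kind, waterfilling in the time-frequency plane overestimates the leading term of the high-SNR capacity. The factor is determined, and it tends to one when the polygon is dilated.
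\end{abstract}

\section{Introduction}
Signals of duration $T$ and bandwidth $W$ have about $2WT$ degrees of freedom (DOFs) \cite{LP}. No signal is strictly limited in both domains, so it is natural to prescribe decaying masks instead. For Gaussian masks one obtains the Hardy class
\begin{equation}
 \HH_{\alpha,\beta}=\big\{g:\ |g(t)|\le e^{-t^2/(2\alpha^2)},\ \ |\hat g(\omega)|\le e^{-\omega^2/(2\beta^2)}\big\}, \label{Hardy}
\end{equation}
where $\hat g(\omega)=(2\pi)^{-1/2}\int e^{-it\omega}g(t)\dd t$. Hardy \cite{Hardy} proved in 1933 that this class is $\{0\}$ if $\alpha\beta<1$ and consists of multiples of one Gaussian if $\alpha\beta=1$. For $\alpha\beta>1$ it is infinite-dimensional. How many numbers then describe its members to accuracy $\epsilon$, and how much information can they carry through noise?

Hammerich \cite{Ham} studied a linear time-varying (LTV) filter whose outputs obey both masks up to a constant. Followed by additive white Gaussian noise, it forms the \emph{heat channel}. The filter has the eigenvalues $e^{-(k+1/2)\delta}$, $\delta=\arccoth(\alpha\beta)$, with dilated Hermite functions as eigenfunctions. From this he derived a closed formula for the capacity and a waterfilling theorem in the time-frequency plane, both in the limit $\alpha\beta\to\infty$. The latter was extended to other dilated Weyl symbols in \cite{Ham16}.

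The heat channel shows that \eqref{Hardy} has at least about $\delta^{-1}\ln(1/\epsilon)$ DOFs. An upper bound comes from the decay of Hermite coefficients \cite{JvE}. Vemuri \cite{Vemuri} found the sharp rate $e^{-k\delta/2}$, which gives at most about $2\delta^{-1}\ln(1/\epsilon)$ DOFs; see \cite{ACM}, \cite{Proj} for recent work on such estimates. To our knowledge, the gap of a factor two has not been closed. The waterfilling principle suggests the constant $4\alpha\beta/\pi$, since it counts one DOF per area $2\pi$ of the rectangle on which both masks exceed $\epsilon$. However, Gaussian decay is just the point at which area rules become unreliable, as Raikov and Warzel \cite{RW} showed for Toeplitz operators with radial symbols.

It turns out that none of these three constants is correct. Consider the Gaussians $e^{-st^2/2}$ that decay as fast as both masks require. Their parameters fill the lens
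\[
 \{s\in\mathbb{C}:\ \re s\ge\alpha^{-2},\ \re(1/s)\ge\beta^{-2}\}.
\]
The right half-plane minus this lens is conformally equivalent to an annulus $1<|w|<M$. We prove that the constant is $\kappa=2/\ln M$ (Th.~\ref{ThH}). When the masks are imposed through a weighted energy, we obtain much more: the associated filter has, with ratio tending to one, the eigenvalues of a heat channel with $\delta=1/\kappa$ (Th.~\ref{ThS}). Capacity and rate distortion formulas follow (Ths.~\ref{ThC} and \ref{ThR}), and so does the exact factor by which waterfilling errs at high signal-to-noise ratio (Th.~\ref{ThW}). All this is done for masks in arbitrary directions of the time-frequency plane, under a condition that generalizes $\alpha\beta>1$. For pointwise masks such as \eqref{Hardy}, only leading terms are claimed.

The proof uses the classical disc model of the metaplectic representation \cite[Ch.~4]{Folland}, in which each mask becomes a norm for analytic functions on a disc. This leads to Kolmogorov's problem on widths of classes of analytic functions. Erokhin \cite{Erokhin} found the exponential rate in that problem, and we adapt his construction of a basis. Strong asymptotics for the singular values of such embeddings go back to Parfenov \cite{Parfenov}. Our norms are of fractional order and our domains have corners, so a complete proof is supplied in Appendix~B.

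\section{The Masked Channel}
Signals are complex-valued unless stated otherwise, and information is measured in nats. The notation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between positive constants. Let $\psi_k$ be the Hermite functions. The fractional Fourier transform is defined by $F_\varphi\psi_k=e^{-ik\varphi}\psi_k$, so that $F_0g=g$ and $F_{\pi/2}g=\hat g$. To a Gaussian mask of width $h$ on $F_\varphi g$ we attach the strip
\[
 T(\varphi,h)=\{(t,\omega):\ |t\cos\varphi+\omega\sin\varphi|\le h\}.
\]
A \emph{cell} is a closed elliptic disc of area $\pi$ centered at the origin. (Cells are the ``quantum blobs'' of \cite{GL}, where Hardy's theorem is interpreted in their terms.) A bounded intersection $B$ of strips is called \emph{admissible} if its interior contains a cell.

\begin{definition}\label{Def}
Take $J\ge2$ distinct angles $\varphi_j\in[0,\pi)$, widths $h_j>0$ and weights $c_j>0$ such that the polygon $B=\bigcap_jT(\varphi_j,h_j)$ is admissible. Put
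\begin{equation}
 Q(g)=\sum_{j=1}^Jc_j\int_{-\infty}^\infty e^{x^2/h_j^2}\,|F_{\varphi_j}g(x)|^2\dd x. \label{Q}
\end{equation}
The \emph{masked channel} is $\tilde g(t)=g(t)+n(t)$ with the constraint $\mathbb{E}\,Q(g)\le S$. The real and imaginary parts of $n$ are independent white Gaussian noises of two-sided power spectral density $\theta^2$.
\end{definition}

The $j$th integral in \eqref{Q} equals $\|e^{L_j^2/2}g\|^2$, where $L_j$ is the linear form
\[
 \ell_j(t,\omega)=(t\cos\varphi_j+\omega\sin\varphi_j)/h_j
\]
with $\omega$ replaced by $-i\,\mathrm{d}/\mathrm{d}t$. Every linear change of $(t,\omega)$ of determinant one is implemented on these operators by a unitary map \cite[Ch.~4]{Folland}. We may therefore assume, when convenient, that $B$ is \emph{normalized}: its interior contains the closed unit disc. Then all $h_j>1$.

The form $Q$ is closed, being a sum of closed forms. In normalized position its domain contains the Hermite functions. It thus defines a positive self-adjoint operator $\boldsymbol{A}$. With the LTV filter $\boldsymbol{P}=\boldsymbol{A}^{-1/2}$, the channel reads $\tilde g=\boldsymbol{P}f+n$, $\mathbb{E}\|f\|^2\le S$.

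\subsection{The Set of Cells}\label{SecCells}
Let $\DD$ be the open unit disc. For $\zeta\in\DD$ put $s=(1-\zeta)/(1+\zeta)$ and
\[
 E_\zeta=\Big\{(t,\omega):\ t^2\re s+\frac{(\omega+t\im s)^2}{\re s}\le1\Big\}.
\]
This is a superlevel set of the Wigner distribution of $e^{-st^2/2}$, and every cell occurs exactly once. The maximum of $t\cos\varphi+\omega\sin\varphi$ on $E_\zeta$ is
\begin{equation}
 b_\zeta(\varphi)=\frac{|\cos\varphi+is\sin\varphi|}{\sqrt{\re s}}=\frac{|1+e^{-2i\varphi}\zeta|}{\sqrt{1-|\zeta|^2}}. \label{supp}
\end{equation}
Hence the cells inside $T(\varphi,h)$ form a \emph{horodisc}, namely a disc internally tangent to the unit circle at $-e^{2i\varphi}$. For admissible $B$, the set
\[
 \KK(B)=\{\zeta\in\DD:\ E_\zeta\subset B\}
\]
is therefore compact and convex, with nonempty interior.

\begin{definition}
Map $\DD\setminus\KK(B)$ conformally onto an annulus $1<|w|<M$, and put
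\[
 \kappa(B)=2/\ln M.
\]
In the situation of Def.~\ref{Def}, one boundary circle of the annulus corresponds to $\partial\KK(B)$. Let $\mu_j$ be the fraction of this circle that comes from the boundary of the $j$th horodisc, and put $\bar c=\prod_jc_j^{\mu_j}$.
\end{definition}

Equivalently, $\pi\kappa(B)$ is the condenser capacity
\begin{equation}
 \pi\kappa(B)=\inf\int_\DD|\nabla u|^2\dd A, \label{cap}
\end{equation}
taken over Lipschitz functions $u$ with compact support in $\DD$ and $u=1$ on $\KK(B)$. In particular, $\kappa$ increases with $B$. Rotations of the time-frequency plane rotate $\zeta$, and area-preserving dilations multiply $s$ by a positive number. These maps are conformal automorphisms of $\DD$, so normalizing $B$ changes neither $\kappa$ nor the $\mu_j$.

\subsection{Diagonalization of the Filter}
\begin{theorem}[Szeg\H{o} Theorem]\label{ThS}
Under the assumptions of Def.~\ref{Def}, the filter $\boldsymbol{P}$ is compact, and the eigenvalues $\Lambda_0\le\Lambda_1\le\ldots$ of $\boldsymbol{A}=\boldsymbol{P}^{-2}$ satisfy
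\begin{equation}
 \Lambda_k\sim\bar c\,\exp\frac{2k+1}{\kappa(B)}\qquad(k\to\infty). \label{Szego}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Thus $\sqrt{\bar c}\,\boldsymbol{P}$ has asymptotically the eigenvalues $e^{-(k+1/2)\delta}$ of the heat channel with $\delta=1/\kappa(B)$, including the shift $1/2$.

\subsection{Example: Ellipse and Rectangle}\label{SecEx}
Let $\alpha\beta>1$ and $\delta=\arccoth(\alpha\beta)$, and normalize so that $\alpha=\beta$. For the ellipse $t^2/\alpha^2+\omega^2/\beta^2\le1$, Eq.~\eqref{supp} shows that $\KK$ is the disc $|\zeta|\le e^{-2\delta}$. Hence $\kappa=1/\delta$, the value belonging to the heat channel.

For the rectangle $[-\alpha,\alpha]\times[-\beta,\beta]$ we have
\[
 Q(g)=c_1\int e^{t^2/\alpha^2}|g(t)|^2\dd t+c_2\int e^{\omega^2/\beta^2}|\hat g(\omega)|^2\dd\omega .
\]
Here $\KK$ is a lens with corners $\pm ie^{-\delta}$, and $\bar c=\sqrt{c_1c_2}$ by symmetry. The inscribed disc of the lens is the disc of the heat channel. Its circumscribed disc $|\zeta|\le e^{-\delta}$ corresponds to Vemuri's bound. The modulus of a ring domain is strictly monotone, so
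\begin{equation}
 1/\delta<\kappa<2/\delta. \label{between}
\end{equation}

\section{Channel Capacity}
\subsection{Channel Capacity in Closed Form}
The capacity $C(S)$ is the supremum of the mutual information per transmission under the constraint of Def.~\ref{Def}. As in \cite{Ham}, let $w_0$ be the inverse function of $(2x-1)e^{2x}+1$, $x\ge0$.

\begin{theorem}\label{ThC}
For a fixed masked channel with $\kappa=\kappa(B)$, as $S/\theta^2\to\infty$,
\begin{equation}
 C(S)=\kappa\left[w_0\Big(\frac{S}{\kappa\bar c\,\theta^2}\Big)\right]^2+o\Big(\ln\frac{S}{\theta^2}\Big). \label{C}
\end{equation}
In particular, $C(S)\sim(\kappa/4)\ln^2(S/\theta^2)$.
\end{theorem}
\begin{proof}
In the eigenbasis of $\boldsymbol{A}$ the channel splits into real subchannels, two for each noise variance $\theta^2\Lambda_k$. Waterfilling \cite[Th.~7.5.1]{Gallager} at the level $\sigma^2=\bar c\,\theta^2e^{2x}$ gives
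\[
 S=2\sum_k(\sigma^2-\theta^2\Lambda_k)^+,\qquad C=\sum_k\Big(\ln\frac{\sigma^2}{\theta^2\Lambda_k}\Big)^+ .
\]
By \eqref{Szego}, there are $K=\kappa x+O(1)$ nonzero terms as $x\to\infty$, and
\begin{equation}
 C=\sum_{k<K}\Big(2x-\frac{2k+1}{\kappa}\Big)+o(K)=\kappa x^2+o(x). \label{Cx}
\end{equation}
Since the $\Lambda_k$ grow geometrically,
\[
 S=2\sigma^2(K+O(1))\sim\kappa\bar c\,\theta^2\,[(2x-1)e^{2x}+1].
\]
The logarithmic derivative of the bracket tends to $2$. Therefore $x=w_0(S/(\kappa\bar c\theta^2))+o(1)$, and \eqref{Cx} yields \eqref{C}.
\end{proof}

Multiplying $S$ by a constant other than one changes the main term of \eqref{C} by an amount of order $\ln(S/\theta^2)$. The formula thus determines the energy needed for a given rate to within $o(1)$ dB.

For the rectangle, $Q(\bar g)=Q(g)$, so the eigenfunctions may be taken real. With real signals each subchannel occurs once, and the main term becomes $\frac\kappa2\big[w_0\big(2S/(\kappa\bar c\theta^2)\big)\big]^2$. This is the expression of \cite[Th.~1]{Ham} with $\alpha\beta$ replaced by $\kappa$ and $S$ by $S/\bar c$.

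\subsection{Comparison with Waterfilling in the Time-Frequency Plane}
Following \cite{Ham}, pour water into the cup
\[
 N(t,\omega)=\frac{\theta^2}{2\pi}\sum_jc_j\,e^{\ell_j(t,\omega)^2},
\]
which is a multiple of the symbol of $\boldsymbol{A}$. For complex signals this predicts
\[
 C_{\rm wf}(S)=\frac1{2\pi}\iint\Big(\ln\frac\lambda N\Big)^+\dd t\dd\omega,\qquad S=2\iint(\lambda-N)^+\dd t\dd\omega .
\]
We write $|B|$ for the area of $B$.

\begin{theorem}\label{ThW}
Let $B$ be the polygon of a masked channel.
\begin{enumerate}
\item[(a)] $\displaystyle\lim_{S\to\infty}\frac{C(S)}{C_{\rm wf}(S)}=\frac{\pi\kappa(B)}{|B|}<1$.
\item[(b)] $\pi\kappa(rB)/|rB|\to1$ as $r\to\infty$.
\item[(c)] For the rectangle with $\alpha\beta>1$, put $\vartheta=\arcsin\frac1{\alpha\beta}$. Then
\begin{equation}
 \frac{2}{\arccoth\big(\frac2\pi(\vartheta+\cot\vartheta)\big)}\le\kappa\le\frac4{\pi\vartheta}. \label{bounds}
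\end{equation}
Moreover, $\kappa=\frac4\pi\alpha\beta+O(\frac1{\alpha\beta})$ as $\alpha\beta\to\infty$, and $\kappa\sim4/\ln\frac1{\alpha\beta-1}$ as $\alpha\beta\to1+$.
\end{enumerate}
\end{theorem}
\begin{proof}
Give $\DD$ the hyperbolic metric $2|\mathrm{d}\zeta|/(1-|\zeta|^2)=|\mathrm{d}s|/\re s$. Let $\Pi(B)$ be the length of $\partial\KK(B)$ in this metric. We first identify $\Pi(B)$ with an area in the time-frequency plane.

After a rotation, a given strip is $|t|\le h$. The boundary of its horodisc is $\re s=h^{-2}$, and the corresponding cells touch the strip at the points $\pm(h,\omega)$, $\omega=-h\im s$. The element of length along this boundary is $h^2|\mathrm{d}\im s|=h|\mathrm{d}\omega|$. This is the area swept out by the two segments from the origin to the points of contact. Consequently, \emph{$\Pi(B)$ is the area of the union of the segments $[0,y]$, where $y$ runs over the points of $\partial B$ lying on a cell contained in $B$.} These points form a compact set containing no vertex. Hence $\Pi(B)<|B|$.

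(a) The function $\phi(\zeta)=\max_j\ln(b_\zeta(\varphi_j)^2/h_j^2)$ has the sublevel sets $\{\phi\le\tau\}=\KK(e^{\tau/2}B)$. After a rotation each term of the maximum is $-\ln(h_j^2\re s)$, so the hyperbolic gradient of $\phi$ has length one almost everywhere. By conformal invariance and the coarea formula, a test function $u=f\circ\phi$ in \eqref{cap} has the Dirichlet integral $\int_0^\infty f'(\tau)^2\,\Pi(e^{\tau/2}B)\dd\tau$. Choose $f'$ proportional to $1/\Pi(e^{\tau/2}B)$ on $[0,\tau_0]$ and zero elsewhere, and let $\tau_0\to\infty$. We get
\begin{equation}
 \frac1{\pi\kappa(B)}\ge\int_0^\infty\frac{\dd\tau}{\Pi(e^{\tau/2}B)}>\int_0^\infty\frac{\dd\tau}{e^\tau|B|}=\frac1{|B|}. \label{upper}
\end{equation}
Next, $\ln N=\max_j\ell_j^2+O(1)$, and the set $\{\max_j\ell_j^2\le y\}$ has area $y|B|$. It follows that $\ln\lambda\sim\ln S$ and $C_{\rm wf}\sim\frac{|B|}{4\pi}\ln^2S$. Together with Th.~\ref{ThC}, this proves (a).

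(b) Among compact sets of given hyperbolic area $\mathcal A$, a disc has the least condenser capacity \cite{Gehring}. For $\KK(B)$ this says that $\kappa\ge2/\arccoth(1+\mathcal A/2\pi)$. Boundaries of horodiscs have geodesic curvature one. The Gauss--Bonnet formula therefore gives $\mathcal A+2\pi=\Pi(B)+\Gamma$, where $\Gamma\ge0$ is the sum of the exterior angles of $\KK(B)$. Thus
\begin{equation}
 \kappa(B)\ge2\Big/\arccoth\frac{\Pi(B)+\Gamma}{2\pi}. \label{lower}
\end{equation}
Let $y\in\partial B$ be a point other than a vertex, and let $e$ be a unit vector along its edge. The ellipse with conjugate semidiameters $y$ and $\epsilon e$ lies in $B$ for all small $\epsilon$. So $ry$ lies on a cell in $rB$ for all large $r$. By dominated convergence, $\Pi(rB)\sim|rB|$. Now (b) follows from \eqref{upper} and \eqref{lower}.

(c) In normalized position the lens is $\re s\ge a$, $\re(1/s)\ge a$, where $a=\sin\vartheta$. Its corners are $s=a\pm i\sqrt{1-a^2}$, and each has the exterior angle $2\vartheta$. Hence $\Gamma=4\vartheta$ and
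\[
 \Pi(e^{\tau/2}B)=4\sqrt{e^{2\tau}a^{-2}-1},\qquad\Pi(B)=4\cot\vartheta.
\]
The first integral in \eqref{upper} equals $\vartheta/4$. This and \eqref{lower} prove \eqref{bounds}, and expanding both bounds gives the behavior for large $\alpha\beta$. Finally, the lens lies in the disc $|\zeta|\le e^{-\delta}$ and contains a radius of that disc. By the estimate for Gr\"otzsch's ring \cite[Ch.~4]{Ahlfors}, $e^\delta\le M\le4e^\delta$. So $\kappa\sim2/\delta$ as $\alpha\beta\to1+$, which is the last claim.
\end{proof}

The bounds \eqref{bounds} are close already for moderate $\alpha\beta$:
\[
\begin{array}{c|c|c|c|c}
\alpha\beta&1/\delta&\kappa&4\alpha\beta/\pi&2/\delta\\ \hline
2&1.82&[2.32,\ 2.44]&2.55&3.64\\
10&9.97&[12.69,\ 12.72]&12.73&19.93
\end{array}
\]
Part (b) agrees with the large-area philosophy of \cite{Ham}, \cite{Ham16}. Near Hardy's threshold, on the other hand, waterfilling is too optimistic by an unbounded factor.

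\section{Rate Distortion Function for a Related Nonstationary Source}
Feed the filter $\boldsymbol{P}$ with complex white Gaussian noise whose real and imaginary parts have spectral density $\sigma^2$. The Karhunen--Lo\`eve coefficients of the response have independent real and imaginary parts of variance $\sigma^2/\Lambda_k$. Let $R(D)$ be the rate distortion function of this source for the mean-square error in $L^2(\mathbb{R})$. Let $w_{-1}$ be the inverse function of $(2x+1)e^{-2x}$, $x\ge0$.

\begin{theorem}\label{ThR}
For fixed masks as in Def.~\ref{Def} and $D/\sigma^2\to0$,
\[
 R(D)=\kappa\left[w_{-1}\Big(\frac{\bar c\,D}{\kappa\sigma^2}\Big)\right]^2+o\Big(\ln\frac{\sigma^2}{D}\Big).
\]
\end{theorem}
\begin{proof}
Apply reverse waterfilling \cite{Berger} at the level $\theta^2=\sigma^2e^{-2x}/\bar c$. The rate is the sum evaluated in \eqref{Cx}, namely $\kappa x^2+o(x)$. By \eqref{Szego}, the distortion is
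\[
 D=2\sum_k\min\{\theta^2,\sigma^2/\Lambda_k\}=2\theta^2(\kappa x+O(1))\sim\frac{\kappa\sigma^2}{\bar c}(2x+1)e^{-2x}.
\]
Therefore $x=w_{-1}(\bar cD/(\kappa\sigma^2))+o(1)$.
\end{proof}

\section{Degrees of Freedom under Pointwise Masks}
We return to the question of the Introduction and now allow infinitely many masks. For $\Phi\subset[0,\pi)$ and $h:\Phi\to(0,\infty)$ put
\[
 \HH=\big\{g\in L^2(\mathbb{R}):\ |F_\varphi g(x)|\le e^{-x^2/(2h(\varphi)^2)}\text{ a.e., for all }\varphi\in\Phi\big\}.
\]
The Kolmogorov width $d_n$ is the least worst-case $L^2$ error in approximating $\HH$ by an $n$-dimensional subspace. The entropy $H_\epsilon$ is the logarithm of the least number of $L^2$ balls of radius $\epsilon$ that cover $\HH$. Let $C_\HH$ be the capacity of the channel $g\mapsto g+n$ when every input must belong to $\HH$.

\begin{theorem}\label{ThH}
Suppose that $B=\bigcap_{\varphi\in\Phi}T(\varphi,h(\varphi))$ is admissible, and let $\kappa=\kappa(B)$. Then, as $n\to\infty$, $\epsilon\to0$ and $\theta\to0$, respectively,
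\begin{equation}
 \ln\frac1{d_n}\sim\frac n\kappa,\qquad H_\epsilon\sim\kappa\ln^2\frac1\epsilon,\qquad C_\HH\sim\kappa\ln^2\frac1\theta. \label{three}
\end{equation}
In particular, this holds for the Hardy class \eqref{Hardy} whenever $\alpha\beta>1$.
\end{theorem}
\begin{proof}
\emph{Ellipsoids.} First we check \eqref{three} for the set $\{Q\le1\}$, with $Q$ as in Def.~\ref{Def} and $\kappa$ the constant of its polygon. Its widths are $\Lambda_n^{-1/2}$. Let $L$ be $\ln(1/\epsilon)$ or $\ln(1/\theta)$, and let $K=\lceil\kappa L\rceil$. In the first $K$ eigencoordinates, the ellipsoid contains the polydisc with radii $(K\Lambda_k)^{-1/2}$. It lies within distance $O(e^{-L})$ of the polydisc with radii $\Lambda_k^{-1/2}$. Comparing volumes for the former and covering the latter by a grid gives
\[
 H_\epsilon=2\sum_{k<K}(L-k/\kappa)+O(K\ln K)\sim\kappa L^2.
\]
A uniform input on the smaller polydisc achieves at least its differential entropy minus that of the noise, which is the same expression. Th.~\ref{ThC} gives the matching upper bound on capacity. None of these asymptotics changes if the ellipsoid is multiplied by a constant.

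\emph{Reduction.} Normalize $B$. This replaces each $|F_\varphi g|$ by a dilate of some $|F_{\varphi'}g|$, with dilation factors bounded above and below. It therefore alters the heights of the masks only by bounded factors, which do not affect \eqref{three}.

Let $h_B$ be the support function of $B$. The set $\KK(rB)$ is the intersection of the horodiscs $\{b_\zeta(\varphi)\le rh_B(\varphi)\}$. For $r$ near $1$ these contain a fixed neighborhood of $0$ and vary continuously with $r$, uniformly in $\varphi$. So for any $\eta>0$ we have $(1-\eta)\KK(B)\subset\KK(rB)\subset(1+\eta)\KK(B)$ when $r$ is near $1$. Hence $\kappa(rB)\to\kappa(B)$ as $r\to1$. It now suffices to enclose $\HH$ between multiples of two ellipsoids whose polygons lie between $r^{-3}B$ and $r^2B$, for $r>1$ arbitrarily close to $1$. We take $r$ so small that $r^{-3}B$ is still normalized.

\emph{Outer ellipsoid.} By compactness, finitely many of the given strips have their intersection inside $rB$. Widen them by the factor $r$ and take unit weights. The resulting form is bounded on $\HH$, and its polygon satisfies $rB\subset B^+\subset r^2B$.

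\emph{Inner ellipsoid.} Let $Q^-$ be the corresponding form for $B^-=r^{-4}B^+\subset r^{-2}B$, and suppose $Q^-(g)\le1$. We use the notation of Appendix~A, with $\Omega^-$ the domain belonging to $Q^-$. By \eqref{inv} and \eqref{Omega}, the closures of the discs $\Delta(\varphi,h_B(\varphi)/r)$, $0\le\varphi\le\pi$, lie in $\Omega^-$, and their union is compact. By Lem.~\ref{LemA}, the transforms of the even and odd parts of $g$ are uniformly bounded on a neighborhood of this union. Cauchy's estimates and the same lemma give
\[
 \int e^{r^2x^2/h_B(\varphi)^2}|F_\varphi g(x)|^2\dd x\le C\quad\text{for all }\varphi,
\]
with $C$ independent of $g$. The bound at the angle $\varphi+\pi/2$ shows that every Sobolev norm $\|F_\varphi g\|_{H^m}$ is bounded uniformly in $g$ and $\varphi$. On the unit interval $I$ that starts at $x$ and points away from the origin, apply the interpolation inequality
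\[
 \sup_I|f|\le C_m\|f\|_{L^2(I)}^{1-1/(2m)}\|f\|_{H^m(I)}^{1/(2m)}
\]
to $f=F_\varphi g$, with $r^2(1-\frac1{2m})\ge1$. We obtain $|F_\varphi g(x)|\le C'e^{-x^2/(2h_B(\varphi)^2)}$. Since $h_B\le h$ on $\Phi$, it follows that $g\in C'\HH$.
\end{proof}

Vemuri's exponent is sharp for the Hermite expansion \cite[Ex.~2.3]{Vemuri}. By \eqref{between}, that expansion is therefore not asymptotically optimal for the Hardy class at any $\alpha\beta>1$. For large $\alpha\beta$ it uses about $\pi/2$ times the necessary number of coefficients.

\section*{Appendix}
\appendix
\section{Gaussian Masks as Discs}
The form $Q$ does not couple even and odd signals. Fix a parity $p\in\{0,1\}$ and put $\nu=p+\frac12$. For a disc $\Delta$ with center $\zeta_\Delta$ and radius $r$, and for $G=\sum_n\gamma_n(\zeta-\zeta_\Delta)^n$, define
\begin{equation}
 \|G\|_\Delta^2=\sum_{n\ge0}\frac{n!}{(\nu)_n}\,r^{2n+\nu}|\gamma_n|^2, \label{norm}
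\end{equation}
where $(\nu)_n=\nu(\nu+1)\cdots(\nu+n-1)$. For $g\in L^2(\mathbb{R})$ of parity $p$, $\zeta\in\DD$ and $s=(1-\zeta)/(1+\zeta)$, put
\begin{equation}
 G_g(\zeta)=\frac{2^{p/2}\pi^{-1/4}}{(1+\zeta)^\nu}\int g(t)\,t^pe^{-st^2/2}\dd t
 =\sum_{n\ge0}\sqrt{\frac{(\nu)_n}{n!}}\,\langle g,\psi_{2n+p}\rangle\,\zeta^n. \label{G}
\end{equation}
The second equality is the generating function
\[
 \sum_n\frac{H_{2n+p}(t)}{n!}\Big(\frac\zeta4\Big)^n=\frac{(2t)^p}{(1+\zeta)^{\nu}}\,e^{t^2\zeta/(1+\zeta)}
\]
of the Hermite polynomials. So $g\mapsto G_g$ is unitary onto the space of analytic functions with $\|G\|_\DD<\infty$.

For $h>1$ let $\Delta(\varphi,h)$ be the open disc with center $e^{-2i\varphi}/(h^2-1)$ and radius $h^2/(h^2-1)$. It contains $\overline\DD$ except for the point $-e^{-2i\varphi}$.

\begin{lemma}\label{LemA}
Let $g$ have parity $p$ and let $h>1$. The integral $\int e^{x^2/h^2}|F_\varphi g(x)|^2\dd x$ is finite if and only if $G_g$ extends analytically to $\Delta=\Delta(\varphi,h)$ with finite norm. It then equals $\|G_g\|_\Delta^2$.
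\end{lemma}
\begin{proof}
By \eqref{G}, $G_{F_\varphi g}(\zeta)=e^{-ip\varphi}G_g(e^{-2i\varphi}\zeta)$, so we may take $\varphi=0$. Put $a=h^{-2}$. The integral is finite exactly when
\[
 g(t)=(1-a)^{1/4}\,g_1\big(\sqrt{1-a}\,t\big)\,e^{-at^2/2}
\]
for some $g_1\in L^2(\mathbb{R})$ of parity $p$, and then it equals $\|g_1\|^2$. Insert this into \eqref{G} and change variables. The parameter $s$ becomes $s'=(s+a)/(1-a)$, which corresponds to $1+\zeta'=(1-a)(1+\zeta)$. We find
\[
 G_g(\zeta)=(1-a)^{\nu/2}\,G_{g_1}\big((1-a)\zeta-a\big).
\]
The affine map on the right takes $\Delta(0,h)$ onto $\DD$. The lemma follows from \eqref{norm} and the unitarity of $g_1\mapsto G_{g_1}$.
\end{proof}

The proof shows that $\Delta(0,h)=\{\re s>-h^{-2}\}$. The inversion $\zeta\mapsto1/\zeta$ changes the sign of $s$. With \eqref{supp} and a rotation we get, for $|\zeta|>1$,
\begin{equation}
 \zeta\in\Delta(\varphi,h)\iff b_{1/\zeta}(\varphi)>h. \label{inv}
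\end{equation}
For a normalized polygon $B$ put $\Delta_j=\Delta(\varphi_j,h_j)$. Since the points of tangency are distinct, \eqref{inv} gives
\begin{equation}
 \Omega:=\bigcup_j\Delta_j=\overline\DD\cup\{1/\zeta:\ \zeta\in\DD\setminus\KK(B)\}. \label{Omega}
\end{equation}

\section{Proof of Theorem~\ref{ThS}}
Let $\Delta_1,\ldots,\Delta_J$ be distinct open discs containing $\DD$, with union $\Omega\supset\overline\DD$. Then $\Omega$ is a star-shaped Jordan domain. Let $w=\chi(\zeta)$ map $\Omega\setminus\overline\DD$ conformally onto $1<|w|<M$, preserving the unit circle. Let $\mu_j$ be the fraction of the circle $|w|=M$ occupied by $\chi(\partial\Omega\cap\partial\Delta_j)$. For weights $c_j>0$ put $\bar c=\prod_jc_j^{\mu_j}$.

Denote by $X$ the Hilbert space of analytic functions on $\Omega$ with norm $\|G\|_X^2=\sum_jc_j\|G\|_{\Delta_j}^2$. Denote by $Y$ the space of analytic functions on $\DD$ with norm $\|G\|_\DD$.

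\begin{proposition}\label{Prop}
For every $\nu>0$, the restriction map $X\to Y$ is compact, and its singular values $s_0\ge s_1\ge\ldots$ satisfy $s_n^{-2}\sim\bar c\,M^{2n+\nu}$.
\end{proposition}
\begin{proof}
We construct one basis that is asymptotically orthogonal in both spaces.

\emph{Step 1: Area integrals.} For a disc $\Delta$ put $q_\Delta(\zeta)=(r^2-|\zeta-\zeta_\Delta|^2)^+/r$. Integration in polar coordinates gives
\begin{equation}
 \frac1{\pi\nu}\int_\Delta|G'|^2q_\Delta^\nu\dd A=\sum_n\frac n{n+\nu}\,\frac{n!}{(\nu)_n}\,r^{2n+\nu}|\gamma_n|^2\le\|G\|_\Delta^2. \label{area}
\end{equation}
Let $W=\bar c^{\,-1}\sum_jc_jq_{\Delta_j}^\nu$ and $d(\zeta)=\operatorname{dist}(\zeta,\partial\Omega)$. We claim that
\begin{equation}
 W\asymp d^\nu\quad\text{on }\Omega. \label{Wd}
\end{equation}
Indeed, on $\Delta_j$ the function $q_{\Delta_j}$ lies between the distance to $\partial\Delta_j$ and twice that distance. So $q_{\Delta_j}\le2d$. Conversely, write $\zeta=\tau\zeta_0$ with $0\le\tau<1$ and $\zeta_0\in\partial\Omega\cap\partial\Delta_j$ for some $j$. By convexity, $\Delta_j$ contains the disc of radius $1-\tau$ about $\zeta$. Hence $q_{\Delta_j}(\zeta)\ge1-\tau\ge d(\zeta)/|\zeta_0|$.

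All but finitely many points of $\partial\Omega$ lie on exactly one circle $\partial\Delta_j$, and thus outside the other closed discs. At such a point
\begin{equation}
 W/(2d)^\nu\to c_j/\bar c. \label{Wlim}
\end{equation}

\emph{Step 2: Transfer to an annulus.} By reflection in the unit circle, $\chi$ extends to a conformal map of a ring domain $\mathcal R\subset\Omega$ onto $1/M<|w|<M$. Let $u$ be the bounded harmonic function on $1<|w|<M$ with boundary values $0$ on $|w|=1$ and $\frac12\ln(c_j/\bar c)$ on $\chi(\partial\Omega\cap\partial\Delta_j)$. By the definition of $\bar c$, its means over both boundary circles vanish. Hence $u=\re U$ with a single-valued analytic $U$. By reflection, $U$ extends to $1/M<|w|<M$ with bounded real part.

Since $\zeta\chi'/\chi>0$ on the unit circle, $\chi'$ has a single-valued logarithm on $\mathcal R$. The same is then true of
\[
 m=(\chi')^{1+\nu/2}\,e^{-U\circ\chi}.
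\]
Fix $1/M<r_0<r_1<1$. To treat both spaces at once, let $(\Omega_*,W_*,M_*)$ stand for $(\Omega,W,M)$ or for $(\DD,q_\DD^\nu,1)$. On the annulus $\mathcal R_*=\{r_1<|w|<M_*\}$ define
\[
 \rho(w)=\big(2(M_*-|w|)\big)^\nu,\qquad v(w)=\frac{W_*(\zeta)\,|\chi'(\zeta)|^\nu e^{-2u(w)}}{\rho(w)},\qquad\zeta=\chi^{-1}(w).
\]
For analytic $f$, a change of variables gives
\begin{equation}
 \int_{\chi^{-1}(\mathcal R_*)}|f|^2W_*\dd A(\zeta)=\int_{\mathcal R_*}|f/m|^2\,v\rho\dd A(w). \label{change}
\end{equation}

Koebe's theorem shows that $|\chi'(\zeta)|\operatorname{dist}(\zeta,\partial\Omega_*)\asymp M_*-|w|$ on $\mathcal R_*$. With \eqref{Wd} it follows that $v\asymp1$, also near the corners. Away from finitely many points, $\chi$ extends conformally across $\partial\Omega_*$. By \eqref{Wlim} and the choice of $u$, the function $v$ therefore tends to $1$ along all but finitely many radii as $|w|\to M_*$. Put
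\begin{equation}
 I_n(M_*)=\int_{\mathcal R_*}|w|^{2n}\rho\dd A\sim2^{\nu+1}\pi\,M_*^{2n+2+\nu}\,\mathrm B(2n+2,\nu+1), \label{In}
\end{equation}
where the beta function is of order $n^{-\nu-1}$. The probability measures $|w|^{2n}\rho\dd A/I_n$ are rotation invariant and concentrate at $|w|=M_*$. Dominated convergence yields
\begin{equation}
 \int_{\mathcal R_*}|w|^{2n}v^{\pm1}\rho\dd A\sim I_n(M_*). \label{vpm}
\end{equation}

\emph{Step 3: A basis.} This step is a weighted form of Erokhin's construction \cite{Erokhin}. Glue $\Omega$ and the disc $V=\{1/M<|w|\le\infty\}$ along $\mathcal R$ by means of $\chi$. The result is a Riemann surface homeomorphic to a sphere. By uniformization it has a global coordinate $z$, with $z=\infty$ at $w=\infty$. Cauchy's formula in $z$ splits any function analytic on $\mathcal R=\Omega\cap V$ into a part analytic on $\Omega$ and a part analytic on $V$ that vanishes at $\infty$. Split in this order
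\[
 \ln m=L_++L_-,\qquad e^{L_-}w^n=T_n^++T_n^-\quad(n\ge0).
\]
For $|w|>r_0$, the function $T_n^-$ is, up to sign, the Cauchy integral of $e^{L_-}w^n$ over the curve $|w|=r_0$. So $T_n^-=O(r_0^n)$ uniformly on $|w|\ge r_1$. The functions $f_n=e^{L_+}T_n^+$ are analytic on $\Omega$, and
\begin{equation}
 f_n/m=w^n-e^{-L_-}T_n^-=w^n\big(1+O((r_0/r_1)^n)\big) \label{fn}
\end{equation}
uniformly on $r_1\le|w|<M$. By the maximum principle, for each $r\in[r_1,M)$,
\begin{equation}
 |f_n|\le C_r\,r^n\quad\text{inside the curve }|\chi|=r. \label{fnbound}
\end{equation}

For $f$ analytic on $\Omega_*$, let $a_n(f)$ be the coefficient of $w^n$ in the Laurent series of $f/m$ on $1/M<|w|<M_*$. The term $e^{-L_-}T_n^-$ contains only negative powers of $w$. Hence $a_k(f_n)=\delta_{kn}$ for $k,n\ge0$.

Now let $f$ be analytic on $\Omega$. Then $a_n(f)=O(r^{-n})$ for every $r\in(1,M)$, so $\sum_{n\ge0}a_n(f)f_n$ converges locally uniformly by \eqref{fnbound}. Let $f_*$ be $f$ minus this sum. Since $a_n(f_*)=0$ for all $n\ge0$, the quotient $f_*/m$ extends to $V$ and vanishes at $\infty$. Thus $e^{-L_+}f_*=e^{L_-}f_*/m$ is analytic on the whole sphere and vanishes at a point. We conclude that $f_*=0$.

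Finally, put
\[
 e_0=1,\quad e_{n+1}(\zeta)=\int_0^\zeta f_n,\qquad\lambda_0(G)=G(0),\quad\lambda_{n+1}(G)=a_n(G').
\]
Then $\lambda_k(e_n)=\delta_{kn}$, and every $G$ analytic on $\Omega$ has the locally uniformly convergent expansion
\begin{equation}
 G=\sum_{n\ge0}\lambda_n(G)\,e_n. \label{expand}
\end{equation}

\emph{Step 4: Norms of the basis and of its dual.} Put $N_0^X=N_0^Y=1$ and
\[
 (N_{n+1}^X)^2=\frac{\bar c\,I_n(M)}{\pi\nu},\qquad(N_{n+1}^Y)^2=\frac{I_n(1)}{\pi\nu}.
\]
We show that, for $Z=X$ and for $Z=Y$,
\begin{equation}
 \|\lambda_n\|_{Z^*}\le\frac{1+o(1)}{N_n^Z},\qquad\|e_n\|_Z\le(1+o(1))\,N_n^Z. \label{four}
\end{equation}
Since $\rho$ is radial, $a_n(f)I_n=\int_{\mathcal R_*}(f/m)\,\bar w^n\rho\dd A$. The Cauchy--Schwarz inequality with \eqref{change} and \eqref{vpm} gives
\[
 |a_n(f)|^2I_n^2\le(1+o(1))\,I_n\int_{\Omega_*}|f|^2W_*\dd A,
\]
uniformly in $f$. Taking $f=G'$ and using \eqref{area} proves the first bound in \eqref{four}.

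For the second, \eqref{change}, \eqref{vpm} and \eqref{fn} give
\begin{equation}
 \int_{\Omega_*}|f_n|^2W_*\dd A\sim I_n(M_*), \label{energy}
\end{equation}
because the region inside $|\chi|=r_1$ contributes only $O(r_1^{2n})$. For any integer $l\ge1$, the norm $\|G\|_\Delta^2$ is at most $1+\nu/l$ times the left side of \eqref{area}, plus the first $l$ terms of \eqref{norm}. By \eqref{In} and \eqref{fnbound}, $e_n/N_n^Z\to0$ locally uniformly in $\Omega_*$. For these functions the first $l$ terms therefore tend to zero on each disc involved. With \eqref{energy} we get $\limsup_n\|e_n\|_Z^2/(N_n^Z)^2\le1+\nu/l$. Letting $l\to\infty$ completes the proof of \eqref{four}.

\emph{Step 5: Singular values.} Let $\xi_n=e_n/N_n^X$, and let $\xi_n^*\in X$ represent the functional $N_n^X\lambda_n$. Then $\langle\xi_k,\xi_n^*\rangle=\delta_{kn}$. By \eqref{four},
\[
 \|\xi_n-\xi_n^*\|^2=\|\xi_n\|^2+\|\xi_n^*\|^2-2\to0.
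\]
Hence, for fixed $l$, the Gram matrices of $\xi_n,\ldots,\xi_{n+l}$ and of $\xi_n^*,\ldots,\xi_{n+l}^*$ tend to the identity. The same holds for the corresponding vectors $\eta_n,\eta_n^*\in Y$. By \eqref{In},
\[
 \tau_n:=N_n^Y/N_n^X\sim(\bar c\,M^{2n+\nu})^{-1/2}.
\]

By \eqref{expand}, the restriction map is the norm-convergent series $\sum_k\tau_k\langle\cdot,\xi_k^*\rangle\eta_k$, so it is compact. The terms with $k<n$ form an operator of rank at most $n$. Split the remainder into the block $n\le k\le n+l$ and a geometric tail. This gives
\[
 s_n\le\tau_n\big(1+o(1)+CM^{-l}\big),
\]
with $C$ independent of $l$. Conversely, every $G$ in the span of $e_0,\ldots,e_n$ satisfies $G=\sum_{k\le n}\tau_k^{-1}\langle G,\eta_k^*\rangle_Y\,\xi_k$. Splitting off the block $n-l\le k\le n$ gives
\[
 \|G\|_X\le\tau_n^{-1}\big(1+o(1)+CM^{-l}\big)\|G\|_Y.
\]
The span has dimension $n+1$, so $s_n\ge\tau_n/(1+o(1)+CM^{-l})$ by the max-min principle. Let $n\to\infty$ and then $l\to\infty$ to obtain $s_n\sim\tau_n$.
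\end{proof}

\begin{proof}[Proof of Th.~\ref{ThS}]
Normalize $B$ and take $\Delta_j=\Delta(\varphi_j,h_j)$. The intersections $\Delta_i\cap\Delta_j$ are connected and contain $\DD$, so continuations of a function from $\DD$ to the individual discs fit together on $\Omega$. By Lem.~\ref{LemA}, the map $g\mapsto G_g$ identifies the signals of parity $p$ with $Y$. It identifies those with $Q(g)<\infty$ with $X$, and $Q(g)=\|G_g\|_X^2$. By \eqref{Omega}, the numbers $M$ and $\mu_j$ of Prop.~\ref{Prop} are those of Section~\ref{SecCells}. In particular, $M=e^{2/\kappa}$.

Consequently $\boldsymbol{P}$ is compact, and the $n$th eigenvalue of $\boldsymbol{A}$ on the signals of parity $p$ is
\[
 s_n^{-2}\sim\bar c\,M^{2n+p+1/2}=\bar c\,e^{(2k+1)/\kappa},\qquad k=2n+p.
\]
Listed by the index $k$, these eigenvalues are eventually increasing and tend to infinity. For large $k$, the one with index $k$ is therefore $\Lambda_k$.
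\end{proof}

\end{document}
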